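\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\journal{}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\uf}{\underline{f}}

\begin{document}

\begin{frontmatter}

\title{Optimal integrability conditions for the rate of convergence of the empirical measure in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
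On the torus or the cube of dimension $d\geq2$, the empirical measure of a density $f$ bounded above and below converges in $W_p$ at the rate $n^{-1/d}$, with an extra factor $\sqrt{\log n}$ if $d=2$. We show that the two bounds can be replaced by $1/f\in L_\alpha$ and $f\in L_\beta$ exactly when $(2p-d)/\alpha+p/\beta\leq d$, and we find the exact worst-case rate otherwise. For $p>d/2$ we also determine, up to factors depending only on $p$ and $d$, the best constant in terms of the distribution of the values of $f$. For $d\geq3$ we do so for every density and every sample size.
\end{abstract}

\end{frontmatter}

Let $\Omega$ be the flat torus or the unit cube of dimension $d\geq2$, with distance $|x-y|$ and Lebesgue measure $|A|$. Given $1\leq p<\infty$, we compare two probability measures on $\Omega$ through the Wasserstein distance
\[
W_p(\mu,\nu)=\min_\pi\Big(\iint|x-y|^p\dd\pi(x,y)\Big)^{1/p},
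\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. If $\mu$ has density $f$ and $\mu_n$ is the empirical measure of $n\geq2$ independent points of law $\mu$, we put
\[
e_n(f)=\E W_p(\mu_n,\mu),\qquad
r_n=\begin{cases}n^{-1/d}&\text{if }d\geq3,\\ (\log n/n)^{1/2}&\text{if }d=2.\end{cases}
\]

For the uniform density, $e_n$ is of order $r_n$ \cite{AKT,Ledoux}. For arbitrary measures the error is $O(n^{-1/d})$ when $p<d/2$, but its worst-case order is $n^{-1/(2p)}$ when $p>d/2$ \cite{DSS,FG}. Divol \cite{Divol} gave a short Fourier proof that, on the torus, $e_n(f)\leq Cr_n$ for every $p$ as soon as $0<\fmin\leq f\leq\fmax$. Much of the recent work concerns the limiting constant \cite{AST,GT,AGT,AGGT,HW}. For $p>d/2$ it assumes a density that is constant, or H\"older continuous and bounded above and below (see \cite[Theorem 1.1]{HW}). Degenerate densities have been treated for Gaussian and other radial laws \cite{Ledoux,CGPT}, and on the line \cite{BL,LLL}, where Bobkov and Ledoux characterized the laws having the rate $n^{-1/2}$. Niles-Weed and Berthet \cite{NWB} showed that minimax rates on smoothness classes deteriorate when the lower bound is dropped.

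This note finds how far the two bounds in Divol's theorem can be relaxed. For $0<\alpha\leq\infty$, $1\leq\beta\leq\infty$ and $M>1$, let $\cP_{\alpha,\beta}$ be the set of densities with $\|1/f\|_{L_\alpha}\leq M$ and $\|f\|_{L_\beta}\leq M$. The class of \cite{Divol} corresponds to $\alpha=\beta=\infty$, and the second condition is void for $\beta=1$.

\begin{theorem}\label{thm:leb}
Let $d\geq2$ and $1\leq p<\infty$. With constants independent of $n$,
\[
\sup_{f\in\cP_{\alpha,\beta}}e_n(f)\asymp r_n+n^{-\gamma},\qquad
\gamma=\frac{\frac1d+\frac1p\big(1+\frac1\alpha\big)}{1+\frac2\alpha+\frac1\beta}.
\]
In particular, the rate $r_n$ holds on $\cP_{\alpha,\beta}$ if and only if $\gamma\geq1/d$, that is,
\begin{equation}\label{eq:cond}
\frac{2p-d}{\alpha}+\frac p\beta\leq d.
\end{equation}
If \eqref{eq:cond} fails, no estimator of $\mu$ has a worst-case risk of smaller order than $n^{-\gamma}$.
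\end{theorem}

No logarithm is lost, even when \eqref{eq:cond} is an equality. For instance, the upper bound on $f$ can simply be removed from Divol's theorem if $p\leq d$, and not if $p>d$.

The next result settles all hypotheses that bear only on the values of $f$. We write $\tilde f\sim f$ if $\tilde f$ is a rearrangement of $f$, meaning that both have the same distribution under Lebesgue measure. Let
\[
q=\frac pd,\qquad \phi(v)=\min_{|A|=v}\int_Af,\qquad \Phi(v)=\max_{|A|=v}\int_Af.
\]
We write $g\prec f$ if $g\geq0$ and $\int_Ag\leq\Phi(|A|)$ for every Borel set $A$, and define (with $0\cdot\infty=0$)
\[
\Lambda(f)=\sup_{g\prec f}\int g^q f^{1-2q}.
\]

\begin{theorem}\label{thm:const}
Let $d\geq2$ and $d/2<p<\infty$. There are $c,C>0$, depending only on $p$ and $d$, such that for every density $f$,
\[
\sup_{n\geq2}\ \sup_{\tilde f\sim f}\frac{e_n(\tilde f)}{r_n}\leq C\Lambda(f)^{1/p},\qquad
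\liminf_{n\to\infty}\ \sup_{\tilde f\sim f}\frac{e_n(\tilde f)}{r_n}\geq c\Lambda(f)^{1/p}.
\]
Moreover, $e_n(\tilde f)=O(r_n)$ for each $\tilde f\sim f$ if and only if $\Lambda(f)<\infty$.
\end{theorem}

As a consequence, if $p>d/2$, $\fmin\leq1/2$ and $\fmax\geq2$, the best constant in Divol's theorem is of order $\fmin^{1/p-2/d}\fmax^{(1/d-1/p)_+}$ (see Remark 1).

For $d\geq3$ we obtain the answer at each $n$, whether or not $\Lambda(f)$ is finite. Given $t\in(0,1]$ with $\phi(t)>0$, let $v_k=2^kt$ for $0\leq k\leq K=\lfloor\log_2(1/t)\rfloor$. Call a nonnegative sequence $(m_k)$ \emph{admissible} if $m_0+\dots+m_k\leq\Phi(v_k)$ for all $k$, and set
\begin{equation}\label{eq:Lt}
\Lambda_t(f)=\max_{(m_k)\text{ admissible}}\ \sum_{k=0}^Km_k^qw_k,\qquad w_k=v_k^q\,\phi(v_k)^{1-2q}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $d\geq3$ and $d/2<p<\infty$. Let $f$ be any density, let $n\geq2$, and let $t_n\in(0,1]$ solve $n\phi(t_n)^2=\Phi(t_n)$. With constants depending only on $p$ and $d$,
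\[
\sup_{\tilde f\sim f}e_n(\tilde f)\asymp n^{-1/d}\Lambda_{t_n}(f)^{1/p}.
\]
\end{theorem}

The proof in \cite{Divol} rests on the comparison of $W_p$ with a negative Sobolev norm \cite{Peyre}. No norm can play this role for all densities \cite[Theorem 9]{NWB}. We use instead a nonlinear dyadic inequality (Lemma \ref{lem:dyadic}), in which a cube contributes only if the flux through it exceeds its mass. The flux is built scale by scale, as in \cite{NWB}, and its moments are bounded by Rosenthal's inequality, as in \cite{Divol}.

The lower bounds refine the usual example of a disconnected support \cite{FG,NWB}, and they explain the form of $\Lambda$. Take an island of side $h$ and density $g$, surrounded by a moat of width $h$ and density $f$. The empirical mass of the island fluctuates by $(gh^d/n)^{1/2}$, which matches the mass of the moat when $h^d\approx g/(nf^2)$. Moving this excess across the moat costs about $fh^p\approx n^{-q}g^qf^{1-2q}$ per unit volume.

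\section*{The proof}

Unless stated otherwise, $q>1/2$ (so $p>1$) and implicit constants depend only on $p$ and $d$. In the proof of Theorem \ref{thm:leb} they may also depend on $\alpha,\beta,M$. We prove the upper bounds for $\E W_p^p$ and on the cube, which suffices because the distance of the torus is smaller.

Let $\cD_i$ be the partition of $[0,1)^d$ into half-open dyadic cubes $Q$ of side $\ell(Q)=2^{-i}$. We write $f_Q=\mu(Q)/|Q|$, and $f_i$ for the function equal to $f_Q$ on each $Q\in\cD_i$. Let $f_*$ and $f^*$ be the nondecreasing and nonincreasing rearrangements of $f$ on $(0,1)$, so that $\phi(v)=\int_0^vf_*$ and $\Phi(v)=\int_0^vf^*$. Then $\phi(v)\leq v\leq\Phi(v)$, the ratio $\phi(v)/v$ is nondecreasing and $\Phi(v)/v$ is nonincreasing. Hence $\phi^2/\Phi$ increases continuously from $0$ to $1$, strictly where it is positive, and $t_n$ is well defined. We use three standard facts \cite[Chapter 2]{BS}:
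\begin{itemize}
\item conditional expectations of $f$, and their convex combinations, are $\prec f$;
\item if $g\prec f$ and $\beta\geq1$, then $\int_Ag^\beta\leq\int_0^{|A|}(f^*)^\beta$, and so $\|g\|_{L_\beta}\leq\|f\|_{L_\beta}$;
\item $f=f_*\circ\zeta$ a.e.\ for some measure-preserving map $\zeta:\Omega\to(0,1)$.
\end{itemize}

\paragraph{A transport inequality}
We first bound the gradient of a Hopf--Lax regularization of the Kantorovich potential by a Lipschitz function. The underlying principle, that a long displacement forces long displacements nearby, is the one behind the $L_\infty$ estimate of \cite{BJR}.

\begin{lem}\label{lem:dual}
Let $\mu,\nu$ be probability measures on $[0,1]^d$ and $W=W_p^p(\mu,\nu)$. There are a Lipschitz function $u$ and a $1$-Lipschitz function $D$ with values in $[0,\sqrt d]$ such that
\[
\int u\dd(\nu-\mu)\geq W,\qquad|\nabla u|\lesssim D^{p-1}\ \text{a.e.},\qquad\int D^p\dd(\mu+\nu)\leq2W.
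\]
\end{lem}

\begin{proof}
Let $\pi$ be an optimal coupling. By Kantorovich duality there are continuous $\psi_0,\psi_1$ with $\psi_1(y)-\psi_0(x)\leq|x-y|^p$ everywhere, and with equality on $\operatorname{supp}\pi$. Put
\[
u(z)=\min_{z'}\big(\psi_0(z')+2^p|z-z'|^p\big),\qquad
D(z)=\min_{(x,y)\in\operatorname{supp}\pi}\max(|z-x|,|z-y|).
\]
The first claim follows from $\psi_1\leq u\leq\psi_0$. The third holds because $D(x),D(y)\leq|x-y|$ on $\operatorname{supp}\pi$. Let $z'$ attain the minimum in $u(z)$, and let $(x,y)\in\operatorname{supp}\pi$. Since $\psi_0(x)\leq\psi_1(y)\leq\psi_0(z')+|z'-y|^p$,
\[
2^p|z-z'|^p\leq\psi_0(x)-\psi_0(z')+2^p|z-x|^p\leq|z'-y|^p+2^p|z-x|^p.
\]
Thus $2|z-z'|\leq|z-z'|+|z-y|+2|z-x|$, and $|z-z'|\leq3D(z)$. At an interior point of differentiability, $|\nabla u(z)|=p2^p|z-z'|^{p-1}$.
\end{proof}

We now build a flux from $\mu$ to $\nu$ that avoids given \emph{obstacles}. These are unions of dyadic cubes $E_0\supset E_1\supset\cdots$ such that the projection of $E_i$ on each coordinate axis has length at most $2^{-i-2}$. Put $E_{-1}=E_0$. Nonempty obstacles are used only for Theorem \ref{thm:leb}, where they remove a logarithm in dimension $2$.

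For $R\in\cD_i$, let $\rho_R=\rho_1\otimes\dots\otimes\rho_d$, where $\rho_k$ is the uniform density on the $k$th side of $R$ minus the $k$th projection of $E_{i-1}$. Then $\rho_k\leq2/\ell(R)$. For a child $R'$ of $R$, with $\rho_{R'}=\rho_1'\otimes\dots\otimes\rho_d'$, let $J_{R'}$ be the vector field with $k$th component
\[
\prod_{l<k}\rho_l'(x_l)\cdot\int_0^{x_k}(\rho_k-\rho_k')\cdot\prod_{l>k}\rho_l(x_l).
\]
It satisfies $|J_{R'}|\lesssim\ell(R)^{1-d}\one_R$, and it vanishes on $E_i$ because $d\geq2$. Integration by parts gives $\int\nabla u\cdot J_{R'}=\int u\,(\rho_{R'}-\rho_R)$ for Lipschitz $u$. For probability measures $\mu,\nu$ on $[0,1)^d$, define
\[
V_R=\sum_{R'\text{ child of }R}(\nu-\mu)(R')\,J_{R'},\qquad
F(Q)=\frac1{\ell(Q)}\int_Q\Big|\sum_{R\supseteq Q}V_R\Big|.
\]

\begin{lem}\label{lem:dyadic}
For any choice of obstacles, the sum being over all dyadic cubes,
\[
W_p^p(\mu,\nu)\lesssim\sum_Q\ell(Q)^p\big(F(Q)-\mu(Q)\big)_+.
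\]
\end{lem}

\begin{proof}
Take $u,D,W$ from Lemma \ref{lem:dual}. The sum $\sum_{R\in\cD_i}(\nu-\mu)(R)\int u\rho_R$ vanishes for $i=0$ and tends to $\int u\dd(\nu-\mu)$ as $i\to\infty$. Telescoping gives
\[
W\leq\sum_R\int\nabla u\cdot V_R.
\]
The series converges absolutely, since $\|V_R\|_{L_1}\lesssim\ell(R)(\mu+\nu)(R)$.

Let $0<\eta<1/\sqrt d$, and let $\cW$ be the family of maximal dyadic cubes with $\ell(Q)\leq\eta\inf_QD$. These cubes partition $\{D>0\}\cap[0,1)^d$, outside of which $\nabla u=0$ a.e. Each $Q\in\cW$ has a parent, which violates the condition. As $D$ is $1$-Lipschitz, we get $\ell(Q)\leq\eta D\leq4\ell(Q)$ on $Q$. Also $\sum_{R\subsetneq Q}\|V_R\|_{L_1}\lesssim\ell(Q)(\mu+\nu)(Q)$. Hence, with $C$ independent of $\eta$,
\begin{align*}
W&\leq C\eta^{1-p}\sum_{Q\in\cW}\ell(Q)^p\big(F(Q)+(\mu+\nu)(Q)\big)\\
&\leq C\eta^{1-p}\sum_{Q\in\cW}\ell(Q)^p\big(F(Q)-\mu(Q)\big)_++2C\eta\int D^p\dd(\mu+\nu).
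\end{align*}
The last term is at most $4C\eta W$, and is absorbed for small $\eta$.
\end{proof}

\paragraph{Bound of the fluctuations}
Take $\nu=\mu_n$ and deterministic obstacles. Let $\cA(Q)$ consist of $Q$ and of those ancestors $R\in\cD_j$ of $Q$ for which $Q\not\subset E_j$. Put
\[
s(Q)^2=\frac{|Q|}n\sum_{R\in\cA(Q)}\Big(\frac{\ell(Q)}{\ell(R)}\Big)^{d-2}f_R,\qquad
H(s,m)=s\min\Big(1,\frac sm\Big)^{2q},
\]
with $H(s,0)=s$. The function $H$ is homogeneous of degree one, nondecreasing in $s$ and nonincreasing in $m$.

\begin{lem}\label{lem:fluct}
We have $\E W_p^p(\mu_n,\mu)\lesssim\sum_Q|Q|^qH(s(Q),\mu(Q))$.
\end{lem}

\begin{proof}
For $x\in Q$ we can write $\ell(Q)^{d-1}\sum_{R\supseteq Q}V_R(x)=\int\xi_x\dd(\mu_n-\mu)$, where $\xi_x$ is deterministic and
\[
|\xi_x|\lesssim\sum_{R\in\cA(Q)}\big(\ell(Q)/\ell(R)\big)^{d-1}\one_R.
\]
At each point this sum is at most twice its largest term. Thus $|\xi_x|\lesssim1$ and $\int|\xi_x|^2\dd\mu\lesssim ns(Q)^2$. Now $F(Q)$ is the average of $|\int\xi_x\dd(\mu_n-\mu)|$ over $x\in Q$. Writing $s=s(Q)$, we obtain $\E F(Q)\lesssim s$ and, by Rosenthal's inequality \cite{Rosenthal},
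\[
\E F(Q)^{2q+1}\lesssim s^{2q+1}+s^2n^{1-2q}.
\]
If $\mu(Q)\leq s$, the first bound gives $\E(F(Q)-\mu(Q))_+\lesssim H(s,\mu(Q))$. If $\mu(Q)>s$, then $ns^2\geq\mu(Q)>s$, so $s>1/n$, and
\[
\E(F(Q)-\mu(Q))_+\leq\mu(Q)^{-2q}\,\E F(Q)^{2q+1}\lesssim H(s,\mu(Q)).
\]
Lemma \ref{lem:dyadic} concludes the proof.
\end{proof}

\paragraph{Sorting the values of the density}
Let $\uf=\inf_if_i$, a dyadic version of the minimal function of \cite{CN}. We have $\uf\leq f$ a.e. In the notation of \eqref{eq:Lt}, write $\phi_k=\phi(v_k)$ and $\Phi_k=\Phi(v_k)$.

\begin{lem}\label{lem:sort}
\emph{(a)} If $g\prec f$ and $\phi(t)>0$, there is a set $B$ with $|B|\leq2t$ and $\int_{\Omega\setminus B}g^q\uf^{1-2q}\lesssim\Lambda_t(f)$.

\emph{(b)} We have $\displaystyle\Lambda(f)\asymp\sup_{g\prec f}\int g^q\uf^{1-2q}\asymp\sup_{t:\,\phi(t)>0}\Lambda_t(f)$.
\end{lem}

\begin{proof}
(a) The set $\{\uf<\phi_k/v_k\}$ is a disjoint union of dyadic cubes on which the mean of $f$ is less than $\phi_k/v_k$. Its volume is therefore at most $v_k$, by monotonicity of $\phi(v)/v$. Likewise $|\{g>\Phi_k/v_k\}|\leq v_k$. Let $B_k$ be the union of these two sets, let $B_{K+1}=\Omega$, and put $B=B_0$ and $A_k=B_{k+1}\setminus B_k$. The sets $B_k$ increase, $|B_{k+1}|\leq4v_k$, and on $A_k$ we have $\uf\geq\phi_k/v_k$ and $g\leq\Phi_k/v_k$.

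If $q\leq1$, take $m_k=\frac14\int_{A_k}g$. This sequence is admissible by concavity of $\Phi$, and H\"older's inequality gives $\int_{A_k}g^q\uf^{1-2q}\leq4m_k^qw_k$.

If $q>1$, the same integral is at most $4\Phi_k^qw_k$. Take the admissible sequence $m_k=\Phi_k-\Phi_{k-1}$, with $\Phi_{-1}=0$. Since $w_{k+1}\leq2^{1-q}w_k$,
\[
\Phi_kw_k^{1/q}\leq\sum_{j\leq k}2^{-(1-1/q)(k-j)}m_jw_j^{1/q}.
\]
Young's convolution inequality yields $\sum_k\Phi_k^qw_k\lesssim\sum_km_k^qw_k\leq\Lambda_t(f)$.

(b) The first quantity is at most the second because $\uf\leq f$. If $f>0$ a.e., the second is $\lesssim$ the third, by letting $t\to0$ in (a). Otherwise the third is infinite, since $\Lambda_t(f)\geq\Phi_0^qw_0\to\infty$ as $t\downarrow|\{f=0\}|$.

It remains to prove $\Lambda_t(f)\lesssim\Lambda(f)$. Given an admissible sequence, let $g=m_k/(2v_k)$ on each set $\{v_k/4<\zeta\leq v_k/2\}$, and $g=0$ elsewhere. On the $k$th set, $f\leq f_*(v_k/2)\leq2\phi_k/v_k$. Hence $\int g^qf^{1-2q}\gtrsim\sum_km_k^qw_k$. Finally $g\prec f$, because for $|A|=v$,
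\[
\int_Ag\leq\frac18\sum_{v_k\leq v}m_k+\frac v2\sup_{v_k>v}\frac{\Phi_k}{v_k}\leq\Phi(v).\qedhere
\]
\end{proof}

Since $\Lambda_t$ is invariant under rearrangement, (b) shows that $\Lambda(\tilde f)\asymp\Lambda(f)$ for $\tilde f\sim f$. It is thus enough to prove the upper bounds for $f$ itself.

\paragraph{Upper bounds in Theorems \ref{thm:const} and \ref{thm:fixed}, $d\geq3$}
Take no obstacles. Let $Q^{(j)}$ be the $j$th ancestor of $Q$, and put $s_j(Q)=(|Q|f_{Q^{(j)}}/n)^{1/2}$, with $s_j(Q)=0$ if there is no such ancestor. Then $s(Q)^2\leq\sum_j2^{-j}s_j(Q)^2$, so $s(Q)\lesssim\max_j2^{-j/4}s_j(Q)$. Lemma \ref{lem:fluct} and the definition of $H$ give
\begin{equation}\label{eq:split}
\E W_p^p(\mu_n,\mu)\lesssim\sum_{j\geq0}2^{-j/4}\sum_{\lambda=1,2,4,\dots}\lambda^{-2q}\sum_{Q:\,\mu(Q)\leq\lambda s_j(Q)}|Q|^qs_j(Q).
\end{equation}

Fix $j$ and $\lambda$, and call the cubes of the inner sum \emph{active}. We reduce this sum to sums over disjoint cubes. For $0\leq l\leq jd$, let $\cR_l$ be the set of cubes $R$ for which the number of active $Q$ with $Q^{(j)}=R$ lies in $[2^l,2^{l+1})$. Up to a factor $2$, these $Q$ contribute
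\[
2^l\,2^{-jd(q+1/2)}n^{-1/2}\,|R|^q\mu(R)^{1/2}.
\]
By the Cauchy--Schwarz inequality in each generation, and since $q>1/2$,
\[
\sum_{R'\subseteq R}|R'|^q\mu(R')^{1/2}\leq\sum_{i\geq0}2^{-id(q-1/2)}|R|^q\mu(R)^{1/2}\lesssim|R|^q\mu(R)^{1/2}.
\]
So the contribution of $\cR_l$ is at most a constant times that of its maximal elements. Let $g\prec f$ be obtained by averaging $f$ on each of these maximal cubes, and let $\cF$ be the family of their active descendants of order $j$. The cubes of $\cF$ are disjoint. On each of them $g$ equals a constant $g_Q$, with $s_j(Q)^2=|Q|g_Q/n$. Multiplying by $(\lambda s_j(Q)/\mu(Q))^{2q-1}\geq1$, we find
\begin{equation}\label{eq:term}
|Q|^qs_j(Q)\leq\lambda^{2q-1}n^{-q}\,|Q|\,g_Q^q\,f_Q^{1-2q}\qquad(Q\in\cF).
\end{equation}
As $f_Q\geq\uf$ on $Q$, Lemma \ref{lem:sort}(b) gives $\sum_{\cF}|Q|^qs_j(Q)\lesssim\lambda^{2q-1}n^{-q}\Lambda(f)$.

The same bound holds with $\Lambda_t(f)$ in place of $\Lambda(f)$, for $t=t_n$. Indeed, take $B$ from Lemma \ref{lem:sort}(a). That lemma and \eqref{eq:term} handle the cubes of $\cF$ with $|Q\cap B|<|Q|/2$. The other cubes have total volume at most $4t$, so the integral of $g$ over them is at most $4\Phi(t)$. By the Cauchy--Schwarz inequality and the definition of $t_n$, they contribute at most
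\[
(4t)^q\big(4\Phi(t)/n\big)^{1/2}\lesssim t^q\phi(t)=n^{-q}\Phi_0^qw_0\leq n^{-q}\Lambda_t(f).
\]
Summing over $l$ costs a factor $jd+1$, and the sums over $\lambda$ and $j$ in \eqref{eq:split} then converge. This proves both upper bounds.

\paragraph{Upper bound in Theorem \ref{thm:const}, $d=2$}
Take no obstacles, and note that $2q=p$. By Lemma \ref{lem:fluct} and the homogeneity of $H$,
\[
\E W_p^p(\mu_n,\mu)\lesssim\sum_{i\geq0}2^{-ip}\int H(2^iG_i,f_i),\qquad G_i=\Big(\frac1n\sum_{j\leq i}f_j\Big)^{1/2}.
\]
Let $I=\lceil\log_2n\rceil$. Since $H(s,m)\leq s$, the terms with $i>I$ add up to at most
\[
\sum_{i>I}2^{-i(p-1)}\big((i+1)/n\big)^{1/2}\lesssim r_n^p.
\]
This suffices, as $\Lambda(f)\geq\int f^{1-2q}\geq1$. For $i\leq I$ we use $G_i\leq G_I$ and $f_i\geq\uf$. Splitting the sum where $2^iG_I$ crosses $\uf$ leaves two geometric series, so that pointwise
\[
\sum_i2^{-ip}H(2^iG_I,\uf)\lesssim G_I^p\,\uf^{1-p}\lesssim r_n^p\,g^q\uf^{1-2q},\qquad g=\frac1{I+1}\sum_{j\leq I}f_j.
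\]
Since $g\prec f$, Lemma \ref{lem:sort}(b) gives the result.

\paragraph{Upper bound in Theorem \ref{thm:leb}}
Suppose first that \eqref{eq:cond} holds. It holds for all $p$ up to some value larger than $d/2$, and $W_p$ increases with $p$, so we may assume $q>1/2$. The condition reads $q/\beta+(2q-1)/\alpha\leq1$. H\"older's inequality then gives $\Lambda(f)\leq\|f\|_{L_\beta}^q\|1/f\|_{L_\alpha}^{2q-1}$, and Theorem \ref{thm:const} applies.

Suppose now that \eqref{eq:cond} fails, and put
\begin{equation}\label{eq:param}
a=1+\frac1\alpha,\qquad\tau=1+\frac2\alpha+\frac1\beta\leq2a,\qquad\sigma_*=p\gamma=\frac{q+a}\tau,\qquad t=n^{-1/\tau}.
\end{equation}
Then $1/2<\sigma_*<q$ and $\sigma_*/\beta+(2\sigma_*-1)/\alpha=1+q-\sigma_*$. Every $\sigma$ close enough to $\sigma_*$ therefore satisfies
\begin{equation}\label{eq:sigma}
\frac12<\sigma<q,\qquad\frac\sigma\beta+\frac{2\sigma-1}\alpha>1.
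\end{equation}

Rank the cubes of each $\cD_i$ by increasing mass, and let $k(Q)\geq1$ be the rank of $Q$. H\"older's inequality gives $\mu(A)\geq|A|^a/M$ for every $A$. Applied to the union of the first $k(Q)$ cubes, this yields
\begin{equation}\label{eq:rank}
\mu(Q)\geq k(Q)^{1/\alpha}|Q|^a/M.
\end{equation}
Define the real number $i_0$ by $2^{-di_0}=t$. For $Q\in\cD_i$, put $L(Q)=2^{5+|i-i_0|}k(Q)^2\ell(Q)$, and let $E_j$ be the union of all the cubes with $L(Q)\leq2^{-j}$. Since $\sum_Q\ell(Q)/L(Q)\leq1/4$, the projections of $E_j$ have length at most $2^{-j-2}$, so the sets $E_j$ are obstacles. With this choice $\ell(R)<L(Q)$ for all $R\in\cA(Q)$.

Fix $i$, let $v=2^{-id}$, and write $G(Q)=\sum_{R\in\cA(Q)}f_R$. We have $s(Q)^2\leq vG(Q)/n$ on $\cD_i$, and $H(s,m)\leq s^{2\sigma}m^{1-2\sigma}$. Together with \eqref{eq:rank}, this gives
\[
\sum_{Q\in\cD_i}|Q|^qH(s(Q),\mu(Q))\lesssim\frac{v^{q+\sigma+a(1-2\sigma)}}{n^\sigma}\sum_{Q\in\cD_i}G(Q)^\sigma k(Q)^{-(2\sigma-1)/\alpha}.
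\]
We claim that the last sum is $\lesssim(1+|i-i_0|)^\sigma v^{-\sigma/\beta}$.
\begin{itemize}
\item If $\sigma>\beta$, then $\|f_j\|_{L_\sigma}\leq2^{jd(1/\beta-1/\sigma)}M$, and these bounds grow geometrically. Hence $\sum_QG(Q)^\sigma\leq v^{-1}\|\sum_{j\leq i}f_j\|_{L_\sigma}^\sigma\lesssim v^{-\sigma/\beta}$.
\item If $\sigma\leq\beta$, consider the cubes with $2^l\leq k(Q)<2^{l+1}$. Their union has volume at most $2^lv$. On it, $G$ is bounded by a fixed sum of at most $8+|i-i_0|+2l$ functions $f_j$, each of $L_\beta$ norm at most $M$. By H\"older's inequality, the sum of $G(Q)^\sigma$ over these cubes is $\lesssim(1+|i-i_0|+l)^\sigma2^{l(1-\sigma/\beta)}v^{-\sigma/\beta}$. After multiplication by $2^{-l(2\sigma-1)/\alpha}$, this is summable in $l$ by \eqref{eq:sigma}.
\end{itemize}
Generation $i$ thus contributes to Lemma \ref{lem:fluct} at most a constant times
\[
(1+|i-i_0|)^\sigma\,n^{-\sigma}v^{\tau(\sigma_*-\sigma)}=(1+|i-i_0|)^\sigma\,2^{-d\tau(\sigma_*-\sigma)(i-i_0)}\,n^{-\sigma_*}.
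\]
We use one fixed $\sigma<\sigma_*$ for $i\geq i_0$ and one fixed $\sigma>\sigma_*$ for $i<i_0$. Summing over $i$ gives $\E W_p^p(\mu_n,\mu)\lesssim n^{-p\gamma}$.

\paragraph{Lower bounds in Theorems \ref{thm:const} and \ref{thm:fixed}}
From now on $\Omega$ is either the cube or the torus. We use the following converse to Lemma \ref{lem:dual}.

\begin{lem}\label{lem:test}
Let $D\geq0$ be $1$-Lipschitz, and let $u$ be Lipschitz with $|\nabla u|\lesssim D^{p-1}$ a.e. If $\int D^p\dd\mu\lesssim S$ and $\int u\dd(\nu-\mu)\gtrsim S$, then $W_p^p(\mu,\nu)\gtrsim S$.
\end{lem}

\begin{proof}
We have $|u(y)-u(x)|\lesssim|x-y|(D(x)+|x-y|)^{p-1}$. Integrating against an optimal coupling and using H\"older's inequality, we get $S\lesssim W_p\,(S^{1/p}+W_p)^{p-1}$.
\end{proof}

Let $\cL$ be the distribution of $f$ under Lebesgue measure. A \emph{copy of $f$} in a set $U$ is a function on $U$ whose distribution is $|U|\cL$. Its integral is $|U|$.

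\begin{lem}\label{lem:copy}
Let $U\subset\Omega$ be a cube with $|U|\leq1/2$, and let $\phi(t)>0$. Assume that $d\geq3$ and $n\phi(t)^2\geq\Phi(t)$, or that $d=2$ and $n$ is large enough in terms of $p,f,t,U$. Then there is a copy of $f$ in $U$ such that every density $\tilde f$ extending it satisfies
\[
e_n(\tilde f)^p\geq c\,r_n^p\Lambda_t(f),\qquad c=c(p,d,|U|)>0.
\]
\end{lem}

\begin{proof}
In this proof $\mu$ has density $\tilde f$, and implicit constants may depend on $|U|$. Start from a maximizer in \eqref{eq:Lt} and replace $m_k$ by $m_k/2+v_k/4$. The new sequence is admissible, $m_k\geq\phi_k/4$, and $\sum_km_k^qw_k\gtrsim\Lambda_t(f)$.

\emph{Construction.} For a small constant $\kappa\leq|U|/3$, place in $U$ disjoint cubes $U_0,\dots,U_K$ of volumes $\kappa v_k$. This is possible because their sides form a geometric sequence. Cut $U_k$ into $N_k$ equal cubic \emph{cells} of side $h_k$, where $N_k$ is chosen below. The \emph{core} of a cell is the concentric cube of side $h_k/2$, and the rest of the cell is its \emph{moat}.

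On each moat of $U_k$, put values distributed as those of $f_*$ on $(v_{k-1},v_k)$, with $v_{-1}=0$. Let $y_k\leq v_k$ be the least solution of $\Phi(y_k)=m_0+\dots+m_k$, with $y_{-1}=0$. In each core of $U_k$ choose an \emph{island} occupying a proportion $(y_k-y_{k-1})/v_k$ of the core, and put on it values distributed as those of $f^*$ on $(y_{k-1},y_k)$. In every cell of $U_k$ we then have
\begin{equation}\label{eq:masses}
\mu(\text{moat})\leq2\kappa\phi_k/N_k,\qquad\mu(\text{island})=2^{-d}\kappa m_k/N_k.
\end{equation}
The distribution of the values used on the moats is at most $2\kappa\cL$, and on the islands it is at most $\kappa\cL$. We can therefore fill the rest of $U$ so as to obtain a copy of $f$.

\emph{The case $d\geq3$.} We have $n\phi_k^2\geq\Phi_k\geq m_k$, so we can choose a $d$th power $N_k\asymp n\phi_k^2/m_k$. Then
\[
S=\sum_k\phi_kh_k^p\asymp n^{-q}\sum_km_k^qw_k.
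\]
Let $D$ be the distance to the complement of the union of the open moats. By \eqref{eq:masses}, $\int D^p\dd\mu\lesssim S$. For a cell $P$ of $U_k$, take $0\leq\chi_P\leq1$ with $|\nabla\chi_P|\lesssim1/h_k$, equal to $1$ on the concentric cube of side $2h_k/3$ and to $0$ outside the one of side $5h_k/6$. For any choice of signs, $u=\sum_k\sum_{P\subset U_k}\pm h_k^p\chi_P$ satisfies $|\nabla u|\lesssim D^{p-1}$.

Let $Z_P=\int\chi_P\dd(\mu_n-\mu)$. We have
\[
\operatorname{Var}_\mu\chi_P\geq\mu(\text{island})\,\mu(\Omega\setminus U)\gtrsim\frac{m_k}{N_k}\asymp\frac{m_k^2}{n\phi_k^2}\gtrsim\frac1n.
\]
It follows that $\E Z_P^2\gtrsim(\phi_k/N_k)^2$, and that
\[
\E Z_P^4\leq3(\E Z_P^2)^2+n^{-2}\E Z_P^2\lesssim(\E Z_P^2)^2.
\]
By the Paley--Zygmund inequality, the event $A_P=\{|Z_P|\geq c\phi_k/N_k\}$ has probability at least $c$, for some constant $c>0$. The variable $\sum_k\sum_{P\subset U_k}h_k^p\phi_kN_k^{-1}\one_{A_P}$ is at most $S$ and has mean at least $cS$. It is therefore at least $cS/2$ with probability at least $c/2$. On that event, choosing the signs of the $Z_P$ in $u$ gives $\int u\dd(\mu_n-\mu)\gtrsim S$, and Lemma \ref{lem:test} applies.

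\emph{The case $d=2$.} We let $n\to\infty$. The symbols $o$ and $O$ may depend on $f$ and $t$, while $\lesssim$ does not. Take $N_k=N=\lceil\sqrt n/\log n\rceil^2$, so that $r_n=o(h_k)$.

We use the theorem of \cite{AKT}: for $m\geq2$ independent uniform points in the square, the expected $W_1$ error is $\asymp(\log m/m)^{1/2}$. The lower bound passes to the torus, which folds onto the square by a measure-preserving $2$-Lipschitz map. We first derive a discrete version.

Let $\cH$ be the set of $1$-Lipschitz functions supported in $[1/4,3/4]^2$. Let $Y_1',\dots,Y_m'$ be independent and uniform in the square, with $m$ of order $n$. Let $Y_i$ be the center of the cell containing $Y_i'$ in the regular grid with $N$ cells. Put
\[
Z=\sup_{\psi\in\cH}\sum_{i\leq m}\big(\psi(Y_i)-\E\psi(Y_i)\big),
\]
and define $Z'$ likewise from the $Y_i'$. By a fixed partition of unity, a $1$-Lipschitz function of mean zero on the torus is a sum of boundedly many bounded multiples of fixed translates of elements of $\cH$. Translation invariance then gives $\E Z'\gtrsim(m\log m)^{1/2}$. Let $m_P$ be the number of points in a cell $P$. The upper bound of \cite{AKT}, applied in each cell conditionally on $m_P$, gives
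\begin{align*}
\E|Z-Z'|&\lesssim N^{-1/2}\sum_P\E\Big[\big(m_P\log(2+m_P)\big)^{1/2}+\Big|m_P-\frac mN\Big|\Big]\\
&\lesssim\big(m\log(2+m/N)\big)^{1/2}=o\big((m\log m)^{1/2}\big).
\end{align*}
Also $\operatorname{Var}Z\lesssim m$ by the Efron--Stein inequality. Hence $Z\gtrsim(m\log m)^{1/2}$ with probability $1-o(1)$.

The number of sample points in the islands of $U_k$ is $n\kappa m_k/4+O(\sqrt n)$ in probability. Given this number, their cells are independent and uniform. Write $x_P$ for the center of a cell and $I_P$ for its island, and rescale the previous estimate to $U_k$. We obtain a $1$-Lipschitz function $\psi_k$, supported in the concentric square with half the side of $U_k$ and depending only on the sample points in the islands, such that with probability $1-o(1)$,
\begin{equation}\label{eq:akt}
\sum_{P\subset U_k}\psi_k(x_P)\,(\mu_n-\mu)(I_P)\gtrsim(m_kv_k)^{1/2}r_n.
\end{equation}

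Let $\delta_k=(m_kv_k)^{1/2}r_n/\phi_k$, which is $o(h_k)$, and let
\[
S=\sum_k\phi_k\delta_k^p=r_n^p\sum_km_k^qw_k.
\]
Let $\Theta_k:U_k\to U_k$ act on each coordinate by the continuous map that sends the middle two thirds of each grid interval to its center and has slope $3$ elsewhere. On $U_k$ put
\[
u=\delta_k^{p-1}\,\psi_k\circ\Theta_k,\qquad D=\min\big(\delta_k,\operatorname{dist}(\,\cdot\,,\partial U_k\cup\text{cores})\big),
\]
and put $u=D=0$ outside the $U_k$. For large $n$ we have $D=\delta_k$ wherever $\nabla u\neq0$ in $U_k$, so $|\nabla u|\leq3D^{p-1}$. By \eqref{eq:masses}, $\int D^p\dd\mu\lesssim S$. By \eqref{eq:akt}, the islands contribute $\gtrsim S$ to $\int u\dd(\mu_n-\mu)$ with probability $1-o(1)$. Given the sample points in the islands, $u$ is fixed and the other points are i.i.d.\ with law $\mu$ conditioned on the complement of the islands. Since $\|u\|_{L_\infty}=O(r_n^{p-1})$, this complement contributes $O(r_n^{p-1}n^{-1/2})=o(S)$ in probability. Lemma \ref{lem:test} concludes the proof.
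\end{proof}

Take $|U|=2^{-d}$ and put a second copy of $f$ in $\Omega\setminus U$, so that $\tilde f\sim f$. Lemma \ref{lem:copy} with $t=t_n$ gives the lower bound in Theorem \ref{thm:fixed}. Letting $n\to\infty$ for fixed $t$, and then using Lemma \ref{lem:sort}(b), gives the lower bound in Theorem \ref{thm:const}.

Suppose finally that $\Lambda(f)=\infty$, and take disjoint cubes $U^1,U^2,\dots$ of volume at most $1/2$. Choose $t^j$ with $c(p,d,|U^j|)\Lambda_{t^j}(f)\geq j$, and then $n_j\geq j$ large enough for Lemma \ref{lem:copy}. Put the resulting copy of $f$ in $U^j$ for each $j$, and any copy in the rest of $\Omega$. This defines a single $\tilde f\sim f$ with $e_{n_j}(\tilde f)^p\geq jr_{n_j}^p$ for all $j$. Theorems \ref{thm:const} and \ref{thm:fixed} are proved.

\paragraph{Lower bound in Theorem \ref{thm:leb}}
The uniform density belongs to $\cP_{\alpha,\beta}$ and gives the lower bound $r_n$, which suffices under \eqref{eq:cond}. Assume that \eqref{eq:cond} fails, and recall \eqref{eq:param}. Take a single cell $P$ of volume $\kappa t$ and side $h$. For $\omega\in\{0,1\}$, let $\mu^\omega$ have density
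\[
t^{1/\alpha}\ \text{ on the moat},\qquad t^{-1/\beta}+\omega\kappa t^{1/\alpha}\ \text{ on the core},
\]
and a constant density outside $P$. This constant is $1+O(\kappa)$. For a small $\kappa$ independent of $n$, both densities belong to $\cP_{\alpha,\beta}$. Moreover,
\[
\chi^2(\mu^1,\mu^0)\lesssim\kappa^3t^\tau+\kappa^4t^{2a}\lesssim\kappa^3/n,
\]
so for small $\kappa$ the laws of the two $n$-samples are at total variation distance at most $1/2$. Fix such a $\kappa$. Let $u=h^p\chi_P$, and let $D$ be the distance to the complement of the open moat. Then $\int D^p\dd\mu^0\lesssim t^{q+a}$ and $\int u\dd(\mu^1-\mu^0)\gtrsim t^{q+a}$. By Lemma \ref{lem:test}, $W_p(\mu^0,\mu^1)\gtrsim t^{(q+a)/p}=n^{-\gamma}$. Le Cam's two-point argument \cite[Chapter 2]{Tsybakov} shows that every estimator, and $\mu_n$ in particular, has risk $\gtrsim n^{-\gamma}$ at $\mu^0$ or at $\mu^1$. This completes the proof.

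\paragraph{Remark 1}
For $p\geq d$ the criterion is a single integral:
\[
\Lambda(f)=\int_0^1f^*(v)^{p/d}f_*(v)^{1-2p/d}\dd v.
\]
The upper bound follows by applying $\int_Ag^q\leq\int_0^{|A|}(f^*)^q$ to the superlevel sets of $f^{1-2q}$, and $g=f^*\circ\zeta$ gives equality. For any $p>d/2$, the bounds $\fmin\leq f\leq\fmax$ imply $\Lambda(f)\leq\fmin^{1-2q}\fmax^{(q-1)_+}$, since $g\prec f$ forces $g\leq\fmax$ and $\int g\leq1$. If $\fmin\leq1/2$ and $\fmax\geq2$, this is attained up to a factor $2$ by a density taking only these two values. For $q\leq1$ take $g=1$. For $q>1$ take $g=\fmax\one_A$, with $A\subset\{f=\fmin\}$ and $|A|=|\{f=\fmax\}|$.

\paragraph{Remark 2}
When $\beta=1$, the upper bound in Theorem \ref{thm:leb} extends to every probability measure whose absolutely continuous part $f$ satisfies $\|1/f\|_{L_\alpha}\leq M$. It suffices to approximate the singular part weakly by nonnegative functions of the same mass, because $\E W_p(\mu_n,\mu)$ is weakly continuous in $\mu$ for fixed $n$.

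\paragraph{Remark 3}
Theorem \ref{thm:const} is optimal among conditions on the distribution of the values of $f$. It does not assert that every individual density with $\Lambda(f)=\infty$ has a slow rate. We have not proved an analogue of Theorem \ref{thm:fixed} for $d=2$.

\end{document}
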